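# Integrative learning of heterogeneous treatment effects with black-box learners: an exact threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized controlled trial (RCT) identifies the heterogeneous treatment effect (HTE) but is often too small to estimate it. A large observational study (OS) reveals only the sum of the HTE and a confounding function. Wu and Yang (2022) proposed to regularize these two functions separately and, for complex models, to alternate between two off-the-shelf learners. We determine when two separate learners can be combined efficiently, by any procedure.

The answer depends on three numbers: the factors $\alpha_\tau$ and $\alpha_c$ by which the learners amplify misspecification, and the imbalance $\Gamma$ between the two covariate distributions. They define a region through two explicit $2\times2$ matrix inequalities. Inside the region, a new algorithm with logarithmically many iterations attains the HTE learner's rate at the OS sample size plus the confounding learner's rate at the RCT sample size. The bound is non-asymptotic and needs no convexity, joint optimization or density-ratio estimate. Strictly outside the region, every procedure needs exponentially many calls in the worst case merely to be consistent. As $\alpha_c$ decreases to one, the threshold becomes $\alpha_\tau=(\Gamma+1)/(\Gamma-1)$. Least squares over arbitrary bounded finite classes lies inside the region for every $\Gamma$.

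**Keywords:** Backfitting; Causal inference; Covariate shift; Hidden confounding; Oracle complexity

## 1. Introduction

The HTE $\tau(X)$ describes how the effect of a treatment varies with the covariates $X$. An RCT of size $n$ gives unbiased but scarce information about it. An OS of size $m\gg n$ gives abundant information about $\tau(X)+c(X)$, where $c$ is the confounding function. When $c$ is simpler than $\tau$, one hopes to pay for the complexity of $\tau$ with the OS and for that of $c$ with the RCT.

The integrative $R$-learner of Wu and Yang (2022) pursues this goal by penalizing $\tau$ and $c$ differently in a joint loss. Its theory is asymptotic and concerns series estimators. Wu and Yang point out that standard software rarely solves the joint problem, and their application alternates between two random forests without a guarantee. They also leave open non-asymptotic bounds for fixed $n$ and growing $m$.

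This raises a general question. Suppose that one algorithm can learn $\tau$ and another can learn $c$. Can the two be combined? The first cannot be run on the RCT, which is too small. Neither can be run directly on the OS, because neither is known to work for the sum $\tau+c$. Subtracting one study from the other does not isolate $c$, because their covariate distributions differ in an unknown way.

We answer the question with a dichotomy. Either a fixed linear recursion with two regressions per iteration attains the hoped-for rate (Theorem 1), or, once the learners' constants are increased by any amount, no procedure with subexponentially many calls is consistent (Theorem 2).

*Related work*. Kallus et al. (2018) fit $\tau+c$ on the OS and then correct it on the RCT. Related two-stage transfer estimators have been analyzed for Hölder classes (Cai and Pu, 2024) and deep networks (Ren et al., 2026). These methods need a first-stage model for the combined regression function. Jung and Yang (2026) use the OS to reduce variance without modeling $c$. Kennedy (2023) and Foster and Syrgkanis (2023) analyze general learners for one target function after the nuisance functions have been estimated, and Gu (2026) studies black-box learning for a scalar target. In our problem, each of two unknown functions obstructs the learning of the other. To our knowledge, neither side of the dichotomy was known.

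Several tools are borrowed. The iteration is a form of backfitting (Buja et al., 1989). Its analysis follows the small-gain and quadratic-constraint methods of control theory (Zames, 1966; Lessard et al., 2016), and our duality step is an instance of the lossless S-procedure (Megretski and Treil, 1993). Lemma 6 uses a relaxed greedy update (Jones, 1992; Lee et al., 1996). Hiding structure at a fine scale goes back to Robins and Ritov (1997), and Proposition 4 adapts the enumeration of labelings in Hopkins et al. (2024).

Section 2 gives the setup, Section 3 the algorithm and Section 4 the main results. Section 5 considers other methods, Section 6 gives examples and Section 7 discusses limitations. The proofs are in the appendices.

## 2. Data sources and identification assumptions

Let $A\in\{0,1\}$ be the treatment, $X\in\mathcal X$ the covariates, and $Y(0),Y(1)\in[0,1]$ the potential outcomes. We observe $(X,A,Y)$ for $n$ i.i.d. RCT subjects ($S=1$) and, independently, for $m\ge n$ i.i.d. OS subjects ($S=0$). Write $e(X,S)=P(A=1\mid X,S)$ and $Q_S(X,a)=\mathbb E(Y\mid X,A=a,S)$.

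**Assumption 1** *(Identification): $Y=Y(A)$; $A\perp\!\!\!\perp\{Y(0),Y(1)\}\mid(X,S=1)$; and $\mathbb E\{Y(1)-Y(0)\mid X,S\}=\tau(X)$ in both studies.*

The confounding function is $c(X)=Q_0(X,1)-Q_0(X,0)-\tau(X)$. Thus $|\tau|\le1$ and $|c|\le2$.

**Assumption 2** *(Nuisance estimates): The estimates $\hat e$ and $\hat Q_S$ come from separate data and are treated as fixed. They satisfy $\hat Q_S\in[0,1]$ and $e,\hat e\in[e_0,1-e_0]$ for some $e_0>0$. In the RCT, $\hat e=e$.*

We use the usual adjusted outcome

$$\widetilde Y=\hat Q_S(X,1)-\hat Q_S(X,0)+\frac{A\{Y-\hat Q_S(X,1)\}}{\hat e(X,S)}-\frac{(1-A)\{Y-\hat Q_S(X,0)\}}{1-\hat e(X,S)}.$$

It is bounded by $1+1/e_0$, and direct calculation gives

$$\mathbb E(\widetilde Y\mid X,S)=\tau(X)+(1-S)\{c(X)+\beta(X)\},\tag{1}$$

where $\beta$ is the doubly robust product of nuisance errors in the OS:

$$\beta=(e-\hat e)\left\{\frac{Q_0(\cdot,1)-\hat Q_0(\cdot,1)}{\hat e}+\frac{Q_0(\cdot,0)-\hat Q_0(\cdot,0)}{1-\hat e}\right\}.$$

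Let $P_0$ and $P_1$ be the covariate laws of the OS and the RCT. For $s\in[0,1]$, put $P_s=(1-s)P_0+sP_1$, and let $\|\cdot\|_s$ be the norm of $L^2(P_s)$.

**Assumption 3** *(Overlap of the populations): The density ratio $W=dP_1/dP_0$ takes values in a known interval $[w_-,w_+]\subset(0,\infty)$.*

The function $W$ is unknown and may be arbitrarily rough. If the RCT has known eligibility criteria, ineligible OS subjects are discarded first. We measure the imbalance by

$$\Gamma=\frac{w_+}{w_-},\qquad \rho=\frac{\Gamma-1}{\Gamma+1}.$$

## 3. The proposed integrative learner

The construction has three parts: (a) a requirement on the base learners, (b) an iteration between them, and (c) a rule for choosing its tuning constants.

### 3.1. Requirements on the base learners

A *learner* maps a finite list of pairs $(x_i,z_i)$ to a function $\hat h:\mathcal X\to[-2,2]$. It may be randomized, and it returns zero on the empty list.

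Fix a target function $t$ with $|t|\le2$, a covariate law $P$, a maximal sample size $\bar k$, and constants $\alpha,D\ge1$. Give the learner $k$ i.i.d. copies of $(X,Z)$, where $X\sim P$, $|Z|\le\Lambda$ and $h(X)=\mathbb E(Z\mid X)$. We consider two guarantees, each required for all $1\le k\le\bar k$, all $\Lambda\ge1$ and all such laws:

$$\big(\mathbb E\|\hat h-t\|_P^2\big)^{1/2}\le\alpha\|h-t\|_P+\Lambda\sqrt{D/k},\tag{S}$$

$$\big(\mathbb E\|\hat h-h\|_P^2\big)^{1/2}\le\alpha\|h-t\|_P+\Lambda\sqrt{D/k}.\tag{O}$$

Condition (S) is stability under misspecification, and (O) is an oracle inequality. Both refer only to the one target $t$, and neither mentions a function class. The constant $D$ may depend on $t$ and $\bar k$. For example, a squared-error rate $k^{-\gamma}$ with $\gamma\le1$ corresponds to $D/\bar k=\bar k^{-\gamma}$.

Lemma 6 in Appendix A turns a learner satisfying (O) into one satisfying (S). It uses $O\{\log(k+1)\}$ calls and increases $\alpha$ by an arbitrarily small amount. We apply this conversion first whenever it is needed.

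### 3.2. Iterative estimation of the HTE and confounding function

Let $\mathcal A$ be the learner for $\tau$ and $\mathcal B$ the learner for $c$. The tuning constants are $\lambda,\lambda_0,\lambda_1\in\mathbb R$ and $s\in(0,1)$. Start from $f_0=g_0=0$. For $j=0,\dots,T-1$, set

$$m_j=\left\lfloor\frac{m}{4(T-j)^2}\right\rfloor,\qquad n_j=\left\lfloor\frac{n}{4(T-j)^2}\right\rfloor,$$

and run two regressions on subjects not used before.

a) Obtain $f_{j+1}$ by applying $\mathcal A$ to $m_j$ OS subjects with response
$$f_j(X)+\lambda\{\widetilde Y-f_j(X)-g_j(X)\}.$$

b) Form $n_j$ pairs, each with one subject from each study. From each pair, independently keep the RCT subject with probability $s$ and the OS subject otherwise. Obtain $g_{j+1}$ by applying $\mathcal B$ to the retained subjects with response
$$g_j(X)+(1-S)\frac{\lambda_0}{1-s}\{\widetilde Y-f_j(X)-g_j(X)\}-S\frac{\lambda_1}{s}\{\widetilde Y-f_j(X)\}.$$

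The output is $(\hat\tau,\hat c)=(f_T,g_T)$. There are enough subjects because $\sum_{i\ge1}1/(4i^2)<1/2$ and $n\le m$.

The RCT enters only the regression for $c$, and it does so with a negative sign. Its residual measures the current error in $\tau$, and subtracting it keeps most of that error from being attributed to confounding.

### 3.3. Choice of the tuning constants

For $\nu>0$ and $q=1-s+sw$, define a quadratic form in $(u,v)\in\mathbb R^2$ by

$$F_w(u,v)=\nu\big[\alpha_\tau^2\{u-\lambda(u+v)\}^2-u^2\big]+\alpha_c^2\frac{\{qv-\lambda_0(u+v)+\lambda_1wu\}^2}{q}-qv^2.$$

We choose $(\nu,\lambda,s,\lambda_0,\lambda_1)$ so that

$$F_{w_-}\text{ and }F_{w_+}\text{ are negative definite}.\tag{2}$$

The map $(a,b)\mapsto a^2/b$ is convex for $b>0$. Hence (2) is a convex feasibility problem in the five variables $(\nu,\nu\lambda,s,\lambda_0,\lambda_1)$. It does not involve the data.

Feasibility depends on $w_\pm$ only through $\Gamma$. Indeed, replace $w$ by $aw$ with $a>0$, and put $b=(1-s+s/a)^{-1}$. The constants $(b\nu,\lambda,bs/a,b\lambda_0,b\lambda_1/a)$ then give the form $bF_w$. We may therefore define

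$$\mathcal R_\Gamma=\{(\alpha_\tau,\alpha_c)\in[1,\infty)^2:\text{(2) is feasible}\}.$$

## 4. Theoretical analysis

We show that $\mathcal R_\Gamma$ is, up to boundary points, exactly the set of constants for which efficient integration is possible.

**Assumption 4** *The learner $\mathcal A$ satisfies (S) or (O) for the target $\tau$ under $P_0$, with $\bar k=m$ and constants $(\alpha_\tau,D_\tau)$. The learner $\mathcal B$ satisfies (S) or (O) for the target $c$ under every $P_s$, with $\bar k=n$ and constants $(\alpha_c,D_c)$.*

**Theorem 1** *Suppose that Assumptions 1–4 hold, that $(\alpha_\tau,\alpha_c)\in\mathcal R_\Gamma$, and that the tuning constants satisfy (2). There are $\theta\in(0,1)$ and $C<\infty$, depending only on $\alpha_\tau,\alpha_c,w_\pm,e_0$ and the tuning constants, such that for all $m\ge n\ge1$ and $T\ge1$,*

$$\mathbb E\|\hat\tau-\tau\|_1^2+\mathbb E\|\hat c-c\|_1^2\le C\left(\frac{D_\tau}{m}+\frac{D_c}{n}+\|\beta\|_0^2+\theta^T\right).\tag{3}$$

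The first term is the guarantee of $\mathcal A$ on the OS if $c$ were known. The second is the guarantee of $\mathcal B$ on the RCT if $\tau+c$ were known. The last is at most $1/n$ after $T=O(\log n)$ iterations. The algorithm makes $2T$ calls under (S), and $O(T\log m)$ calls under (O).

The converse applies to every *black-box procedure*. Such a procedure sees both samples, may randomize, and has unlimited computing power. It adaptively submits arbitrary lists to either learner, including lists with invented covariates or responses, and receives the entire fitted function. An *instance* consists of a data law and a pair of learners.

**Theorem 2** *Let $(\alpha_\tau^\circ,\alpha_c^\circ)\in[1,\infty)^2\setminus\mathcal R_\Gamma$, and let $\alpha_\tau>\alpha_\tau^\circ$ and $\alpha_c>\alpha_c^\circ$. There are $C,\varepsilon_0>0$, depending only on these four numbers and $\Gamma$, with the following property. For all integers $1\le d\le n\le m$ and every $\kappa\ge2$, there is a finite family of instances such that:*

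*(a) Assumptions 1–3 hold with $w_\pm=1\pm\rho$. All instances share $\mathcal X$ and $P_0$, and have $e=\hat e=\hat Q_S=1/2$, so that $\beta=0$.*

*(b) Each learner satisfies both (S) and (O), with $\bar k=m$, under every covariate law whose density with respect to $P_0$ is at most $\kappa$. The constants are $(\alpha_\tau,Cn)$ for $\mathcal A$ and $(\alpha_c,Cd)$ for $\mathcal B$.*

*(c) Every black-box procedure that makes at most $\exp(d)/128$ calls, even one designed for this family, has $P(\|\hat\tau-\tau\|_1\ge\varepsilon_0)\ge1/2$ on some instance.*

For example, take $m=n^2$ and $d=\lfloor\sqrt n\rfloor$. Inside $\mathcal R_\Gamma$, learners with these values of $D_\tau$ and $D_c$ give risk $O(n^{-1/2})$ after $O(\log n)$ calls. Strictly outside it, consistency requires at least of the order of $\exp(\sqrt n)$ calls.

The next result locates the threshold.

**Proposition 3** *(a) If $\alpha_\tau\alpha_c\rho<1$, then $(\alpha_\tau,\alpha_c)\in\mathcal R_\Gamma$. One may take $\lambda=\lambda_0=1$, $\lambda_1=2/(w_-+w_+)$ and any sufficiently small $s>0$.*

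*(b) If $\alpha_\tau\rho\ge1$ or $\alpha_\tau\alpha_c\rho\ge\sqrt{10}$, then $(\alpha_\tau,\alpha_c)\notin\mathcal R_\Gamma$.*

*In particular, $(\alpha_\tau,1)\in\mathcal R_\Gamma$ if and only if $\alpha_\tau(\Gamma-1)<\Gamma+1$.*

Two extreme cases are useful. If the populations coincide, any two learners satisfying Assumption 4 can be combined. If both learners have leading constant one, they can be combined under any finite imbalance. In contrast, any pair of constants above one becomes insufficient at some finite $\Gamma$.

The proofs, given in Appendices A–C, proceed as follows.

a) With $u=\tau-f_j$ and $v=c-g_j$, condition (2) makes $\nu\|u\|_0^2+\|v\|_s^2$ contract, up to sampling and nuisance errors.

b) If (2) is infeasible, the minimax theorem produces a single joint law of $(W,u,v)$ that defeats all tuning constants.

c) We hide this law in a random labeling of a large covariate space. With high probability, every list that a procedure can build then resembles one of the inputs in Section 3.2. On those inputs, the learners can return zero without violating their guarantees.

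## 5. Other methods

### 5.1. The alternating fit of Wu and Yang (2022)

Algorithm 2 of Wu and Yang pools both studies when fitting $\tau$ and uses the OS when fitting $c$. Consider its noiseless version with constant $\tau$ and $c$, propensity scores $1/2$, and learners that fit constants. One sweep is

$$f\leftarrow\tau+\frac{m}{n+m}(c-g),\qquad g\leftarrow\tau+c-f.$$

The error $c-g$ is multiplied by $m/(n+m)$, so halving it takes of the order of $m/n$ sweeps.

Nonconvexity can stop this iteration entirely. Let both learners use least squares over an evenly spaced grid of constants containing $\tau$ and $c$ as interior points. If $m>n$, an initial error of one grid step is never corrected. These learners satisfy (O) with $\alpha=1$ by Section 6.1, so Theorem 1 does apply to them.

### 5.2. Exhaustive search

The obstruction in Theorem 2 concerns the number of calls. The data contain enough information.

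**Proposition 4** *Let Assumptions 1–4 hold with any finite $\alpha_\tau,\alpha_c$, and let $n\ge3$. There is a black-box procedure with at most $2^n$ calls such that*

$$\mathbb E\|\hat\tau-\tau\|_1^2\le C\left(\frac{D_\tau+n}{m}+\frac{D_c}{n}+\|\beta\|_0^2\right),$$

*where $C$ depends only on $\alpha_\tau,\alpha_c,w_+$ and $e_0$.*

The proof is in Appendix D. On the instances of Theorem 2, where $D_\tau$ is of order $n$, this is the rate in (3).

## 6. Examples

### 6.1. Least squares over nonconvex classes

Let $\hat h$ minimize the empirical squared error over a finite class $\mathcal F$, and suppose that $Z$ and the members of $\mathcal F$ are bounded by $L$. Theorem 7.1 of Györfi et al. (2002) gives, for all $\delta\in(0,1]$ and a universal constant $C$,

$$\mathbb E\|\hat h-h\|_P^2\le(1+\delta)\min_{f\in\mathcal F}\|f-h\|_P^2+\frac{CL^2(1+\log|\mathcal F|)}{\delta k}.\tag{4}$$

Optimize over $\delta$ and apply the triangle inequality. For a class bounded by $2$, this proves (O) with $\alpha=1$ and

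$$D=C\Big(1+\log|\mathcal F|+\bar k\min_{f\in\mathcal F}\|f-t\|_P^2\Big).$$

Theorem 1 and Proposition 3 therefore give the following result.

**Corollary 5** *Let Assumptions 1–3 hold. Let $\mathcal A$ and $\mathcal B$ be least squares over any finite classes $\mathcal F_\tau$ and $\mathcal F_c$ bounded by $2$. For every finite $\Gamma$, $O(\log n\log m)$ calls give*

$$\mathbb E\|\hat\tau-\tau\|_1^2\le C\left\{\min_{f\in\mathcal F_\tau}\|f-\tau\|_0^2+\frac{1+\log|\mathcal F_\tau|}{m}+\min_{g\in\mathcal F_c}\|g-c\|_0^2+\frac{1+\log|\mathcal F_c|}{n}+\|\beta\|_0^2\right\}.$$

The classes can be discretized neural networks, trees or sparse linear models, and they need not be nested.

For nets of Hölder balls on $[0,1]^p$ with smoothness $\gamma_\tau\le\gamma_c$, and $\beta=0$, the bound is of order $m^{-2\gamma_\tau/(2\gamma_\tau+p)}+n^{-2\gamma_c/(2\gamma_c+p)}$. Both terms are necessary by the classical regression lower bounds. The submodel $c=0$ is a regression with at most $2m$ observations, and in the submodel $\tau=-c$ the OS law can be held fixed.

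Inequality (4) also protects against harmful borrowing. Hold out $n'$ RCT subjects, and use least squares on $\widetilde Y$ to choose between $\hat\tau$ and any bounded RCT-only estimator. The root risk is then at most the smaller of the two root risks plus $C/\sqrt{n'}$.

### 6.2. Local averaging

Let $\hat h(x)$ be $\sum_i a_i(x)Z_i$ clipped to $[-2,2]$. Assume that the weights are nonnegative, sum to at most one, and do not depend on the responses. Suppose that they satisfy the condition of Stone (1977):

$$\mathbb E\sum_ia_i(X)\phi(X_i)\le\alpha^2\,\mathbb E\phi(X)\quad\text{for all }\phi\ge0.$$

By Jensen's inequality, $\sum_ia_i(X)(h-t)(X_i)$ has root mean square at most $\alpha\|h-t\|_P$. The remaining error consists of the smoothing bias for $t$ and a noise term with second moment at most $\Lambda^2\,\mathbb E\sum_ia_i(X)^2$. Hence (S) holds, with $D$ determined by the usual bias and variance.

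This covers nearest-neighbor rules. It also covers forests whose partitions are drawn independently of the sample, for which $\alpha=1$.

## 7. Discussion

Separate learners for the HTE and the confounding function can achieve the division of labor that motivates the integrative $R$-learner. Whether they can do so efficiently is decided by the leading constants in their guarantees, which have no effect on rates within a single study.

The results have limits. Theorem 2 does not cover the boundary of $[1,\infty)^2\setminus\mathcal R_\Gamma$ in $\mathbb R^2$. It is also a worst-case statement, so a particular pair of learners outside the region may still be combined through additional structure. The constant in Theorem 1 is not uniform as the threshold is approached, and we have not studied the algorithm numerically. It remains open whether fresh batches can be replaced by sample reuse.

# Supplementary Material

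## Outline of the appendices

- Appendix A converts (O) into (S) and proves Theorem 1.
- Appendix B gives the dual description of $\mathcal R_\Gamma$ and proves Proposition 3.
- Appendix C proves Theorem 2.
- Appendix D proves Proposition 4.

The constant $C$ may change from line to line.

## Appendix A. Proof of Theorem 1

We use two elementary facts. First, (S) and (O) extend to $k=0$ if their last term is replaced by $2\Lambda\sqrt{D/(k+1)}$, because $\|t\|_P\le2$. Second, for $\bar\alpha>\alpha$,

$$(\alpha a+b)^2\le\bar\alpha^2a^2+\frac{\bar\alpha^2}{\bar\alpha^2-\alpha^2}\,b^2.\tag{A1}$$

**Lemma 6** *Suppose that a learner satisfies (O) with constants $(\alpha,D)$, and let $\alpha'>\alpha$. There is a learner that makes at most $C\log(k+1)$ calls to it and satisfies (S) with constants $(\alpha',CD)$. The construction and $C$ depend only on $\alpha$ and $\alpha'$.*

**Proof** Fix $\alpha_1\in(\alpha,\alpha')$ and put $\eta=1-\alpha_1^{-2}\in(0,1)$. Start from $\phi_0=0$. At step $i$, call the given learner on $k_i$ fresh observations with response

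$$\phi_i(X)+\{Z-\phi_i(X)\}/\eta.$$

Let $\hat h_i$ be its output, and set $\phi_{i+1}=(1-\eta)\phi_i+\eta\hat h_i$. Then $|\phi_i|\le2$, and the responses are bounded by $5\Lambda/\eta$.

The regression function at step $i$ is $h_i=\phi_i+(h-\phi_i)/\eta$. It satisfies

$$h-\phi_{i+1}=\eta(h_i-\hat h_i),\qquad \eta(h_i-t)=(1-\eta)(h-\phi_i)+\eta(h-t).$$

The second identity gives

$$\eta^2\|h_i-t\|_P^2=(1-\eta)\|h-\phi_i\|_P^2+\eta\|h-t\|_P^2-\eta(1-\eta)\|\phi_i-t\|_P^2.$$

Write $R_i=\mathbb E\|h-\phi_i\|_P^2$, $U_i=\mathbb E\|\phi_i-t\|_P^2$ and $\Delta=\|h-t\|_P^2$. Apply (O) conditionally on the past, then (A1) with $\bar\alpha=\alpha_1$. Since $\alpha_1^2(1-\eta)=1$,

$$R_{i+1}\le R_i-\eta U_i+\eta\alpha_1^2\Delta+\frac{C\Lambda^2D}{k_i+1}.\tag{A2}$$

First run $I=\lceil(2/\eta)\log(k+1)\rceil$ steps with $k_i=\lfloor k/\{4(I-i)^2\}\rfloor$. Because $U_i\ge R_i/2-\Delta$, (A2) implies

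$$R_{i+1}\le(1-\eta/2)R_i+\eta(\alpha_1^2+1)\Delta+C(I-i)^2\Lambda^2D/k.$$

Together with $R_0\le\Lambda^2$, this yields $R_I\le2(\alpha_1^2+1)\Delta+C\Lambda^2D/k$.

Next fix an integer $J$ such that $\alpha_1^2+2(\alpha_1^2+1)/(\eta J)\le\alpha'^2$. Run $J$ more steps with $k_i=\lfloor k/(2J)\rfloor$, and return $\bar\phi=J^{-1}\sum_{i=I}^{I+J-1}\phi_i$. At most $k$ observations are used in total. Summing (A2) over these steps and using convexity,

$$\mathbb E\|\bar\phi-t\|_P^2\le\alpha_1^2\Delta+\frac{R_I}{\eta J}+\frac{C\Lambda^2D}{k}\le\alpha'^2\Delta+\frac{C\Lambda^2D}{k}.$$

Taking square roots proves (S). ∎

**Proof of Theorem 1:** For fixed $(u,v)$, the function $w\mapsto F_w(u,v)$ is convex. Thus (2) makes $F_w$ uniformly negative definite on $[w_-,w_+]$. By continuity, there are $\bar\alpha_\tau>\alpha_\tau$, $\bar\alpha_c>\alpha_c$ and $\theta\in(0,1)$ such that

$$\nu\bar\alpha_\tau^2\{u-\lambda(u+v)\}^2+\bar\alpha_c^2\frac{\{qv-\lambda_0(u+v)+\lambda_1wu\}^2}{q}\le\theta(\nu u^2+qv^2)\tag{A3}$$

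for all $(u,v)$ and all $w\in[w_-,w_+]$. By Lemma 6, we may assume that both learners satisfy (S) with leading constants strictly below $\bar\alpha_\tau$ and $\bar\alpha_c$. This multiplies $D_\tau$ and $D_c$ by constants.

Condition on the iterations before $j$. Put $u=\tau-f_j$, $v=c-g_j$ and $q=dP_s/dP_0=1-s+sW$. Each new batch is i.i.d., and its responses are bounded by a constant.

In step a), the covariate law is $P_0$. By (1), the regression function $h_\tau$ satisfies

$$h_\tau-\tau=-\{u-\lambda(u+v)\}+\lambda\beta.$$

In step b), the covariate law is $P_s$. Given $X$, a retained subject belongs to the RCT with probability $sW/q$. Hence the regression function $h_c$ satisfies

$$h_c-c=-\frac{qv-\lambda_0(u+v)+\lambda_1Wu}{q}+\frac{\lambda_0\beta}{q}.$$

Let $L_j=\nu\,\mathbb E\|\tau-f_j\|_0^2+\mathbb E\|c-g_j\|_s^2$. Apply (S) to both batches, separate the terms in $\beta$ by the triangle inequality, and use (A1). The leading terms add up to the $P_0$-integral of the left side of (A3) at $w=W(X)$. Therefore

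$$L_{j+1}\le\theta L_j+C\left(\frac{D_\tau}{m_j+1}+\frac{D_c}{n_j+1}+\|\beta\|_0^2\right).$$

We have $L_0\le\nu+4$, $1/(m_j+1)\le4(T-j)^2/m$ and $1/(n_j+1)\le4(T-j)^2/n$. Since $\sum_{i\ge1}i^2\theta^{i-1}<\infty$, the quantity $L_T$ is bounded by the right side of (3). Finally, $\|\cdot\|_1^2\le w_+\|\cdot\|_0^2$ and $\|\cdot\|_1^2\le s^{-1}\|\cdot\|_s^2$. ∎

## Appendix B. Duality and proof of Proposition 3

Consider bounded random variables $(W,u,v)$, where $W$ takes two positive values with ratio $\Gamma$ and $\mathbb EW=1$. Put $r=u+v$ and $q_s=1-s+sW$. We call the triple an *obstruction* for $(\alpha_\tau,\alpha_c)$ if $\mathbb Eu^2>0$, $\mathbb Ev^2>0$, and

$$\mathbb Eu^2\le\alpha_\tau^2\,\mathbb E(u-\lambda r)^2\quad\text{for all }\lambda,\tag{B1}$$

$$\mathbb E(q_sv^2)\le\alpha_c^2\,\mathbb E\frac{(q_sv-\lambda_0r+\lambda_1Wu)^2}{q_s}\quad\text{for all }\lambda_0,\lambda_1\text{ and }s\in[0,1].\tag{B2}$$

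**Lemma 7** *Let $\Gamma>1$. An obstruction exists if and only if $(\alpha_\tau,\alpha_c)\notin\mathcal R_\Gamma$. It can then be chosen on four equally likely points, with $W\in\{1-\rho,1+\rho\}$.*

**Proof** An obstruction gives $\mathbb EF_W(u,v)\ge0$ for all tuning constants, which rules out (2).

Conversely, suppose that (2) is infeasible, and take $w_\pm=1\pm\rho$. Identify each $F_w$ with its symmetric matrix. Let $\mathcal M$ be the compact convex set of pairs $(M_-,M_+)$ of positive semidefinite $2\times2$ matrices whose traces sum to one. Define

$$\Phi=\operatorname{tr}(F_{w_-}M_-)+\operatorname{tr}(F_{w_+}M_+).$$

Infeasibility means that $\max_{\mathcal M}\Phi\ge0$ for all tuning constants. The function $\Phi$ is continuous, linear on $\mathcal M$, and convex in $(\nu,\nu\lambda,s,\lambda_0,\lambda_1)$. For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged (Sion, 1958). Hence a single pair $(M_-,M_+)$ has $\Phi\ge0$ for all tuning constants.

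Write each $M_\pm$ as one quarter of a sum of two matrices of the form $(u,v)^{\mathsf T}(u,v)$, and attach the value $W=w_\pm$ to these two vectors. The uniform law on the four resulting triples satisfies $\mathbb EW=1$ and $\Phi=\mathbb EF_W(u,v)$. Letting $\nu\to\infty$ gives (B1). Letting $\nu\to0$ gives (B2) for $s\in(0,1)$, and continuity covers $s\in\{0,1\}$.

We have $\mathbb E(u^2+v^2)=1$. If $v=0$, then (B1) fails at $\lambda=1$. If $u=0$, then (B2) fails at $s=0$ and $\lambda_0=1$. So both second moments are positive. ∎

**Proof of Proposition 3:** (a) With the stated constants and $s=0$,

$$F_{w_\pm}(u,v)=(\alpha_c^2\rho^2-\nu)u^2+(\nu\alpha_\tau^2-1)v^2.$$

This is negative definite when $\alpha_c^2\rho^2<\nu<\alpha_\tau^{-2}$, and it remains so for small $s>0$.

(b) Suppose first that $\alpha_\tau\rho\ge1$. Let $u\in\{-1,1\}$ have mean $-\rho$, and put $v=\rho$ and $W=1/(1-\rho u)$. Then $\mathbb EW=1$ and $\mathbb Er=\mathbb E(Wu)=0$. Jensen's inequality gives $\mathbb E(u-\lambda r)^2\ge\rho^2$, which proves (B1). Since $\mathbb Eq_s=1$, the Cauchy–Schwarz inequality gives

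$$\mathbb E\frac{(q_sv-\lambda_0r+\lambda_1Wu)^2}{q_s}\ge\{\mathbb E(q_sv-\lambda_0r+\lambda_1Wu)\}^2=\rho^2=\mathbb E(q_sv^2).$$

This proves (B2).

Suppose next that $\alpha_\tau\rho<1$ and $\alpha_\tau\alpha_c\rho\ge\sqrt{10}$. Let $W=1\pm\rho$, $v=\pm1$ and $z=\pm\alpha_\tau/2$, with three independent fair signs. Put $u=z-v/2$, so that $r=z+v/2$. Then (B1) holds because

$$\min_\lambda\frac{\mathbb E(u-\lambda r)^2}{\mathbb Eu^2}=\frac{4\alpha_\tau^2}{(\alpha_\tau^2+1)^2}\ge\alpha_\tau^{-2}.$$

For (B2), write

$$q_sv-\lambda_0r+\lambda_1Wu=(\lambda_1W-\lambda_0)z+\{q_s-(\lambda_0+\lambda_1W)/2\}v.$$

Put $a=(\lambda_0+\lambda_1)/2$ and $K=(\alpha_\tau\rho/3)^2$. We have

$$\mathbb E|\lambda_1W-\lambda_0|=\max(\rho|\lambda_1|,|\lambda_1-\lambda_0|)\ge2\rho|a|/3.$$

By independence and the Cauchy–Schwarz inequality, the expectation on the right of (B2) is at least $Ka^2+(1-a)^2\ge K/(1+K)$. The left side equals one, and $\alpha_c^2K\ge10/9\ge1+K$. Thus (B2) holds. Lemma 7 completes the proof in both cases. ∎

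## Appendix C. Proof of Theorem 2

**Step 1: the data laws.** Proposition 3(a) implies $\Gamma>1$. Take the four-point obstruction for $(\alpha_\tau^\circ,\alpha_c^\circ)$ from Lemma 7. Multiply $(u,v)$ by an independent fair sign, and rescale so that $|u|,|v|,|r|\le1$. This preserves (B1) and (B2).

Now $W,u,v,r$ are functions on a set $\mathcal L$ of eight equally likely *labels*. Write $\mathbb E_{\mathcal L}$ for the average over labels. Under a change of the sign, $W$ is even and $u,v,r$ are odd. Let $\delta\in(0,1]$ be the constant chosen in Step 2, and put $\varepsilon=\delta/16$.

Take $\mathcal X=\{1,\dots,N\}$ with $P_0$ uniform, where $N\ge\kappa m^3$ is a large multiple of eight. The instances are indexed by maps $\ell:\mathcal X\to\mathcal L$ that use every label equally often. Set

$$\frac{dP_1}{dP_0}=W\circ\ell,\qquad\tau=\varepsilon\,u\circ\ell,\qquad c=\varepsilon\,v\circ\ell.$$

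In both studies, $A$ and $Y(0)$ are independent fair coins given $X$. The outcome $Y(1)$ is binary. In the RCT, it is independent of $\{A,Y(0)\}$ given $X$, with mean $1/2+\tau$. In the OS, its conditional mean is $1/2+\tau+c$ when $A=1$ and $1/2+\tau-c$ when $A=0$. The HTE is then $\tau$ in both studies, and the confounding function is $c$. This proves (a).

**Step 2: inputs on which zero is a valid answer.** The *profile* of a law of $(X,Z)$ is the pair of functions on $\mathcal L$ given by

$$p(l)=8P\{\ell(X)=l\},\qquad z(l)=8\,\mathbb E[Z\,1\{\ell(X)=l\}].$$

The profile of a list is that of its empirical law. For $b>0$, let $\mathcal V_c(b)$ contain the profiles for which

$$\|p-q_s\|_\infty\le b,\qquad\|z-z_0-\varepsilon(\lambda_0r-\lambda_1Wu)\|_\infty\le b\varepsilon$$

for some $s\in[0,1]$, some real $\lambda_0,\lambda_1$ and some even function $z_0$. Define $\mathcal V_\tau(b)$ in the same way, with the restrictions $s=0$ and $\lambda_1=0$.

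We claim that, for sufficiently small $\delta$, every law with profile in $\mathcal V_c(2\delta)$ satisfies

$$\max(\|c\|_P,\|h\|_P)\le\alpha_c\|h-c\|_P,\tag{C1}$$

where $P$ is its covariate law and $h$ its regression function. The constants in this step depend only on the obstruction and $(\alpha_\tau^\circ,\alpha_c^\circ)$. For small $\delta$, we have $p\ge w_-/2$, and $\|c\|_P$ is at least a positive constant times $\varepsilon$.

First suppose that $z=z_0+\varepsilon(\lambda_0r-\lambda_1Wu)$ exactly. Conditioning on the label, and then replacing $p$ by $q_s$, gives

$$\|h-c\|_P\ge\left\{\mathbb E_{\mathcal L}\frac{(z-\varepsilon pv)^2}{p}\right\}^{1/2}\ge(1-C\delta)\left\{\mathbb E_{\mathcal L}\frac{(z-\varepsilon q_sv)^2}{q_s}\right\}^{1/2}-C\delta\varepsilon.$$

The function $z-\varepsilon q_sv$ has even part $z_0$ and odd part $-\varepsilon(q_sv-\lambda_0r+\lambda_1Wu)$. These parts are orthogonal under the even weight $1/q_s$. Dropping the even part and using (B2) yields

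$$\|h-c\|_P\ge\zeta\|c\|_P,\qquad\zeta=(1-C\delta)/\alpha_c^\circ.$$

The same bound holds for every real multiple of $h$, since its profile has the same form. If $h\ne0$, the sine of the angle between $h$ and $c$ is therefore at least $\zeta$. In all cases,

$$\|h-c\|_P\ge\zeta\max(\|c\|_P,\|h\|_P).\tag{C2}$$

For a general profile in $\mathcal V_c(2\delta)$, let

$$\phi=\frac{z-z_0-\varepsilon(\lambda_0r-\lambda_1Wu)}{p}\circ\ell.$$

Then $\|\phi\|_P\le C\delta\|c\|_P$, and (C2) applies to $h-\phi$. The triangle inequality gives

$$(1-C\delta)\max(\|c\|_P,\|h\|_P)\le\alpha_c^\circ\|h-c\|_P.$$

This proves (C1) for small $\delta$. The same argument, with (B1) in place of (B2), shows that profiles in $\mathcal V_\tau(2\delta)$ satisfy

$$\max(\|\tau\|_P,\|h\|_P)\le\alpha_\tau\|h-\tau\|_P.\tag{C3}$$

Fix $\delta$ so that both (C1) and (C3) hold.

**Step 3: the learners.** Put $k_c=128d/(\delta\varepsilon)^2$ and $k_\tau=128n/(\delta\varepsilon)^2$. Each learner first truncates its input to at most $m$ entries. For the resulting list $(x_i,z_i)_{i\le k}$, let $\hat\Lambda=\max(1,\max_i|z_i|)$. The learner $\mathcal B$ returns $c$ if

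(i) the $x_i$ are distinct,

(ii) $k\ge k_c\hat\Lambda^2$, and

(iii) the profile of the list is outside $\mathcal V_c(\delta)$.

Otherwise it returns zero. The learner $\mathcal A$ is defined in the same way from $\tau$, $k_\tau$ and $\mathcal V_\tau$.

We verify (b) for $\mathcal B$. Consider $k\le m$ i.i.d. inputs with $|Z|\le\Lambda$ and covariate density at most $\kappa$. The answer $c$ always satisfies (S) and (O) with no remainder. If the population profile is in $\mathcal V_c(2\delta)$, so does the answer zero, by (C1).

Suppose that the population profile is outside $\mathcal V_c(2\delta)$. The answer zero exceeds either bound by at most $\|c\|_P\le1$. By Minkowski's inequality, it suffices to show that zero is returned with probability at most $9k_c\Lambda^2/k$.

This is trivial if $k<k_c\Lambda^2$. Otherwise (ii) holds, and (i) fails with probability at most $k^2\kappa/N\le1/k$. If (iii) fails, one of the 16 profile coordinates differs from its mean by more than $\delta\varepsilon$. By Chebyshev's inequality, this has probability at most

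$$16\cdot\frac{64\Lambda^2}{k(\delta\varepsilon)^2}\le\frac{8k_c\Lambda^2}{k}.$$

Thus $D_c=9k_c$ is valid. The same argument with (C3) gives $D_\tau=9k_\tau$, proving (b).

**Step 4: the probability of a nonzero answer.** Draw $\ell$ uniformly from the family. Fix a procedure, and define its *null run* by answering every call with zero. The lists and the output of this run depend only on the data and the procedure's own randomness. The actual run equals the null run unless a true learner would give a nonzero answer to one of these lists.

The data can be generated in the following order. First draw the subjects' labels independently, with density $1$ in the OS and $W$ in the RCT relative to the uniform law on $\mathcal L$. Next draw $(A,Y)$ given each label. Finally draw each covariate uniformly from the points with that label.

Two covariates coincide with probability $O(m^2/N)$. Given the labels, the outcomes and no coincidence, the covariates form a uniform tuple of distinct points. The other points then carry a uniform arrangement of the unused labels.

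Fix one call of the null run. After truncation, it involves at most $m$ points. Up to an error $O(m^2/N)$ in total variation, we may therefore assume that the observed covariates are distinct and independent of the subjects' labels and outcomes, and that unobserved points in the list have independent uniform labels.

In this model, condition on the data and the procedure's randomness. We may assume that the list satisfies (i) and (ii). Put $\xi=2A(2Y-1)$ for each subject. By Bayes' rule, the labels of the listed points are independent, with densities

$$\begin{cases}1+\xi\varepsilon r&\text{at an OS subject},\\ W(1+\xi\varepsilon u)&\text{at an RCT subject},\\ 1&\text{at any other point}.\end{cases}\tag{C4}$$

These densities are normalized because $u$ and $r$ are odd, $W$ is even and $\mathbb E_{\mathcal L}W=1$.

Let $(\bar p,\bar z)$ be the conditional mean profile of the list, and let $s$ be the fraction of its points that are RCT subjects. By (C4), $\|\bar p-q_s\|_\infty\le4\varepsilon=\delta/4$. Moreover, $\bar z$ is an even function plus a linear combination of $r$ and $Wu$. Hence $(\bar p,\bar z)\in\mathcal V_c(\delta/2)$.

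For a call to $\mathcal A$, replace the densities of the at most $n$ RCT points by $1$. The resulting mean profile lies in $\mathcal V_\tau(\delta/4)$. The replacement changes each coordinate by at most $2n\hat\Lambda/k\le2n/k_\tau\le\delta\varepsilon/4$. Hence $(\bar p,\bar z)\in\mathcal V_\tau(\delta/2)$.

In either case, a nonzero answer requires some profile coordinate to differ from its conditional mean by more than $\delta\varepsilon/2$. Each coordinate is an average of $k$ independent terms, each lying in an interval of length at most $8\hat\Lambda$. By Hoeffding's inequality and (ii), the probability is at most

$$32\exp\left\{-\frac{k(\delta\varepsilon)^2}{128\hat\Lambda^2}\right\}\le32\exp(-d).$$

Take a union bound over at most $\exp(d)/128$ calls. The actual run differs from the null run with probability at most $1/4+O\{\exp(d)m^2/N\}$.

**Step 5: the error of the null run.** Let $\hat\tau^\circ$ be its output, and write it as a multiple of a function $\phi$ with $\|\phi\|_0=1$. Then

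$$\|\hat\tau^\circ-\tau\|_0^2\ge\|\tau\|_0^2-\langle\phi,\tau\rangle_0^2.$$

Condition on the data, the procedure's randomness and the labels of the observed points. These points contribute at most $\sqrt{2m/N}$ to $|\langle\phi,\tau\rangle_0|$.

On the other $N'\ge N-2m$ points, $\tau$ is a uniform permutation of a fixed vector. Its entries lie in $[-1,1]$, and its sum is at most $2m$ in absolute value because $\tau$ sums to zero on $\mathcal X$. Its second-moment matrix has eigenvalue at most $4m^2/N'$ on the constants and at most $N'/(N'-1)$ on their orthogonal complement. Both are at most $2$ for large $N$. Hence $\mathbb E\langle\phi,\tau\rangle_0^2=O(m/N)$.

The norm $\|\tau\|_0=\varepsilon(\mathbb E_{\mathcal L}u^2)^{1/2}$ is a positive constant, and all error terms above are uniform over procedures. For large enough $N$, Markov's inequality and Step 4 give

$$P(\|\hat\tau-\tau\|_0\ge\|\tau\|_0/2)\ge1/2$$

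on average over $\ell$, and hence for some $\ell$. Since $\|\cdot\|_1\ge\sqrt{w_-}\,\|\cdot\|_0$, part (c) follows with $\varepsilon_0=\sqrt{w_-}\,\|\tau\|_0/2$. ∎

## Appendix D. Proof of Proposition 4

**Proof** By the triangle inequality, (O) implies (S) with $\alpha+1$ in place of $\alpha$. So we may assume (S). Put $k=\lfloor n/3\rfloor$, and take three disjoint OS batches of sizes $k$, $\lfloor m/3\rfloor$ and $\lfloor m/3\rfloor$.

a) Run $\mathcal B$ on the covariates of the first batch with each response vector in $\{-2,2\}^k$. For the analysis, draw one such vector with independent coordinates of conditional means $c(X_i)$. The corresponding output $g^*$ satisfies $\mathbb E\|g^*-c\|_0^2\le4D_c/k$.

b) For each output $g$, run $\mathcal A$ on the second batch with response $\widetilde Y-g(X)$, obtaining $f_g$. By (1) and (S),
$$\mathbb E\|f_{g^*}+g^*-\tau-c\|_0^2\le C\big(D_\tau/m+D_c/n+\|\beta\|_0^2\big).$$

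c) Choose $\hat\omega$ among the $2^k$ sums $f_g+g$ by least squares against $\widetilde Y$ on the third batch. By (4),
$$\mathbb E\|\hat\omega-\tau-c\|_0^2\le C\big\{(D_\tau+n)/m+D_c/n+\|\beta\|_0^2\big\}.$$

d) Run $\mathcal B$ on the RCT with response $\hat\omega(X)-\widetilde Y$, obtaining $\hat c$. The regression function differs from $c$ by $\hat\omega-\tau-c$, so
$$\mathbb E\|\hat c-c\|_1^2\le C\big(\mathbb E\|\hat\omega-\tau-c\|_1^2+D_c/n\big).$$

Return $\hat\tau=\hat\omega-\hat c$. The claimed bound follows from $\hat\tau-\tau=(\hat\omega-\tau-c)+(c-\hat c)$ and $\|\cdot\|_1^2\le w_+\|\cdot\|_0^2$. The number of calls is $2^{k+1}+1\le2^n$. ∎
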